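\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dt}{\frac{d}{dt}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\begin{document}

\title{A short proof of the local stability of the\\ invariant extended Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Barrau and Bonnabel for the invariant extended Kalman filter (IEKF). For group-affine dynamics with discrete invariant observations, the IEKF is a locally convergent observer when the Deyst--Price conditions hold along the true trajectory. The convergence radius depends on a bound on the initial covariance, but not on the initial time. We make explicit two uniformity conditions on which the original proof also relies: the transition matrices between observations are bounded, and the inverse measurement covariance is uniformly continuous in the error at the identity. Examples show that the statement fails if either is dropped. The proof compares the IEKF with a linear filter over a fixed number of updates, and then restarts the comparison. No result on the stability of the linear Kalman filter is assumed.
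\end{abstract}

\section{Introduction}

The gain of an extended Kalman filter (EKF) is computed from its own estimate. The error thus acts on the Riccati equation, which acts back on the error, and a stability proof has to break this loop. A common way to do so is to assume that the covariance computed along the estimated trajectory stays bounded above and below, see e.g.\ \cite{reif}. Results that avoid this assumption include that of Krener \cite{krener} for uniformly observable systems, and that of Hamel and Samson \cite{hamel} for a class of Riccati observers, both in continuous time. For the invariant EKF (IEKF) with discrete observations, Barrau and Bonnabel \cite[Theorem 4]{BB} obtained local stability from the linear conditions of Deyst and Price \cite{deyst}, imposed along the \emph{true} trajectory only.

Their proof, the only one we know of in this setting, takes the Deyst--Price theorem and its Lyapunov inequality as given. It transfers the hypotheses to the estimated trajectory, controls the accumulated second-order terms, and sums the Lyapunov inequality over time. This takes four lemmas, all of which suppose that the error stays small. A continuation argument then removes that supposition.

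The present paper replaces these steps by one observation. Over a \emph{fixed} number of updates, the IEKF is close to the linear Kalman filter of the true trajectory, simply by continuity. If that number is large enough, the linear filter divides the error by four and brings the covariance below a bound that does not depend on its initial value. The IEKF then halves its error and ends in the set of initial conditions from which it started, so the comparison can be made again. No observability or reachability condition is ever checked along the estimated trajectory.

The ingredients are classical. The scheme is Lyapunov's indirect method, applied to a block of updates. The linear estimate rests on Kalman's duality between filtering and quadratic control \cite{kalman}. Optimization arguments for filter stability go back at least to Hager and Horowitz \cite{hager}; see also \cite{anderson} for time-varying systems and \cite{rawlings} for recent work in the time-invariant case. Contraction of the Riccati recursion over an observable and reachable window is the theme of Bougerol \cite{bougerol}. The log-linear property of the error is due to \cite{BB}, and its interpretation through group automorphisms to \cite{BB19}. What is new here is the way these are combined. We prove each of them in the form we need, using only basic facts on differential equations and Lie groups.

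In Section \ref{sec:systems} we recall the class of systems and its error equation. In Section \ref{sec:iekf} we describe the filter, state the theorem and deduce it from two lemmas, which are proved in the Appendix. In Section \ref{sec:examples} we show that the points on which our statement is more explicit than that of \cite{BB} cannot be omitted.

Our contributions are the following.
\begin{itemize}
\item The theorem of \cite{BB}, with its two tacit uniformity conditions written out, is proved without the Deyst--Price theorem, a Lyapunov function or a continuation argument.
\item Under the same hypotheses the error decays geometrically in the number of updates. The process noise covariance and the initial covariance may be singular.
\item Two of the five Deyst--Price conditions, and half of a third, are not used.
\end{itemize}

\section{Group-affine systems}\label{sec:systems}

\subsection{Dynamics and invariant errors}

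Let $G\subset\RR^{\ell\times\ell}$ be a matrix Lie group of dimension $p$. We identify $\RR^p$ with its Lie algebra through a linear map $\xi\mapsto\xi^\wedge$. We write $\exp(\xi)$ for the matrix exponential of $\xi^\wedge$, and define $\Ad_a$ by $(\Ad_a\xi)^\wedge=a\xi^\wedge a^{-1}$. The dynamics are
\begin{equation}\label{eq:dyn}
\dt\chi_t=f_{u_t}(\chi_t),\qquad f_u(ab)=f_u(a)b+af_u(b)-af_u(\Id)b\quad(a,b\in G).
\end{equation}
The vector field $f_{u_t}$ is smooth, and it and its derivatives are piecewise continuous in $t$. A solution $(\chi_t)_{t\ge t_0}$, the true trajectory, is fixed throughout.

If $\hat\chi_t$ is another solution, its left-invariant error is $\eta_t=\chi_t^{-1}\hat\chi_t$ and its right-invariant error is $\eta_t=\hat\chi_t\chi_t^{-1}$. Expanding $f_u(\chi\eta)$ or $f_u(\eta\chi)$ by \eqref{eq:dyn} gives
\begin{equation}\label{eq:err}
\dt\eta_t=g_t(\eta_t),\qquad
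g_t(\eta)=\begin{cases}f_{u_t}(\eta)-f_{u_t}(\Id)\,\eta&\text{(left)},\\ f_{u_t}(\eta)-\eta\, f_{u_t}(\Id)&\text{(right)}.\end{cases}
\end{equation}
In both cases $g_t(\Id)=0$, and \eqref{eq:dyn} becomes
\begin{equation}\label{eq:leibniz}
g_t(ab)=g_t(a)b+ag_t(b).
\end{equation}

\subsection{Exact propagation of the error}

Define $A_t$ by $g_t(\exp\xi)=(A_t\xi)^\wedge+O(|\xi|^2)$. Let $\Phi_s^t$ be the transition matrix of $\dt\xi_t=A_t\xi_t$ from time $s$ to time $t$.

\begin{lem}\label{lem:flow}
For every $\xi\in\RR^p$, the solution of \eqref{eq:err} with $\eta_s=\exp(\xi)$ is $\eta_t=\exp(\Phi_s^t\xi)$. Moreover,
\begin{equation}\label{eq:ad}
\Phi_s^t\Ad_{\exp(\xi)}=\Ad_{\exp(\Phi_s^t\xi)}\Phi_s^t .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:leibniz}, a product of solutions of \eqref{eq:err} is a solution. The flow $\phi$ from time $s$ to time $t$ is defined near the equilibrium $\Id$. Taking products, it is defined on the whole identity component of $G$, and it is a smooth homomorphism. Its differential at $\Id$ is $\Phi_s^t$, by the variational equation. Hence $\lambda\mapsto\phi(\exp(\lambda\xi))$ is the one-parameter subgroup with initial velocity $\Phi_s^t\xi$, which is the first claim. For the second, take $a=\exp(\xi)$ and differentiate $\phi(aba^{-1})=\phi(a)\phi(b)\phi(a)^{-1}$ with respect to $b$ at $\Id$.
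\end{proof}

\section{The invariant filter as an observer}\label{sec:iekf}

\subsection{Filter equations}

Observations arrive at times $t_1<t_2<\cdots$, with $t_1>t_0$ and $t_n\to\infty$. Vectors $d^1,\dots,d^k\in\RR^\ell$ are given. Between observations the estimate $\hat\chi_t$ follows \eqref{eq:dyn}. At time $t_n$, the left and right filters (LIEKF and RIEKF) act as follows, where $(\cdot)_i$ stacks $k$ vectors:
\[
\begin{array}{lll}
 &\text{LIEKF}&\text{RIEKF}\\[2pt]
\text{observations}&Y^i=\chi d^i&Y^i=\chi^{-1}d^i\\
\text{innovation}&\nu=(\hat\chi^{-1}Y^i-d^i)_i&\nu=(\hat\chi Y^i-d^i)_i\\
\text{update}&\hat\chi^+=\hat\chi\exp(\hat L_n\nu)&\hat\chi^+=\exp(\hat L_n\nu)\hat\chi\\
\text{output matrix}&H\xi=(\xi^\wedge d^i)_i&H\xi=-(\xi^\wedge d^i)_i .
\end{array}
\]
The left error is used for the LIEKF and the right error for the RIEKF. To treat both at once, put $\mu=\eta^{-1}$ in the left case and $\mu=\eta$ in the right case. If $\eta=\exp(\xi)$, then $\mu=\exp(\mp\xi)$ and
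\begin{equation}\label{eq:update}
\nu=(\mu d^i-d^i)_i=-H\xi+O(|\xi|^2),\qquad
\eta^+=\eta\exp(\hat L_n\nu)\ \text{ or }\ \exp(\hat L_n\nu)\,\eta .
\end{equation}
The sign of $H$ is the one used in the examples of \cite{BB}; Section 3.3 there prints the opposite sign. The gain comes from the Riccati equation
\begin{equation}\label{eq:riccati}
\begin{gathered}
\dt\hat P_t=A_t\hat P_t+\hat P_tA_t^T+\hat Q_t,\\
\hat L_n=\hat P_{t_n}H^T(H\hat P_{t_n}H^T+\hat N_n)^{-1},\qquad
\hat P_{t_n}^+=(I-\hat L_nH)\hat P_{t_n}.
\end{gathered}
\end{equation}

\subsection{Tuning matrices}

The matrices $\hat Q_t$ and $\hat N_n$ may depend on the estimate. In \cite[Section 3.2 and proof of Lemma 4]{BB}, each is a sum of two covariances. The first does not involve the estimate. The second is transported by $\hat\chi^{-1}=\mu\chi^{-1}$ in the left case, and by $\hat\chi=\mu\chi$ in the right case. Absorbing the factor $\chi^{\mp1}$, we can write
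\begin{equation}\label{eq:tuning}
\hat Q_t=Q_t'+\Ad_{\mu_t}Q_t''\Ad_{\mu_t}^T,\qquad
\hat N_n=N_n'+E_nN_n''E_n^T,\qquad E_n=\diag(\mu_{t_n},\dots,\mu_{t_n}).
\end{equation}
The four primed matrices are positive semidefinite and do not depend on the estimate, and $Q'_t,Q''_t$ are locally integrable. The tuning along the true trajectory is
\[
Q_t=Q_t'+Q_t'',\qquad N_n=N_n'+N_n''.
\]

\subsection{Stability theorem}

We assume that there are an integer $M\ge1$ and constants $\delta,\alpha_1,\alpha_2,\beta>0$ such that:
\begin{itemize}
\item[(C1)] $N_n\succeq\delta I$ for all $n$;
\item[(C2)] $\displaystyle\alpha_1I\preceq\mathcal C_n:=\int_{t_{n-M}}^{t_n}\Phi_t^{t_n}Q_t(\Phi_t^{t_n})^T\,dt\preceq\alpha_2I$ for $n\ge M$;
\item[(C3)] $\displaystyle\mathcal O_n:=\sum_{i=n-M+1}^{n}(\Phi_{t_n}^{t_i})^TH^TN_i^{-1}H\,\Phi_{t_n}^{t_i}\succeq\beta I$ for $n\ge M$.
\end{itemize}
These are conditions (iii), (iv) and the lower bound in (v) of the Deyst--Price theorem as quoted in \cite[Theorem 3]{BB}. The matrix $\mathcal O_n$ is the usual observability Gramian. In \cite{BB} it is printed with the two times in $\Phi$ exchanged and with $N_n$ for $N_i$, which we read as misprints (see Section \ref{ex:gramian}).

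We also assume two uniformity conditions:
\begin{itemize}
\item[(U1)] $\norm{\Phi_s^t}$ is bounded over all $n$ and all $t_{n-1}\le s\le t\le t_n$;
\item[(U2)] as a function of the error, $\hat N_n$ is invertible near $\Id$ and $\hat N_n^{-1}\to N_n^{-1}$ as $\eta\to\Id$, both uniformly in $n$.
\end{itemize}

\begin{rem}\label{rem:tacit}
Both conditions are part of the argument of \cite{BB}, though not of its statement. That argument uses bounds $c_1I\preceq P_t\preceq c_2I$, valid at all times, on the covariance of the linear filter. They imply (U1), since $\Phi_s^tP_s(\Phi_s^t)^T\preceq P_t$ between updates. It also uses that, for each $\lambda>1$, one has $\lambda^{-1}N_n\preceq\hat N_n\preceq\lambda N_n$ on a fixed neighbourhood of $\Id$. With (C1), this implies (U2). So Theorem \ref{thm:main} covers every case to which that argument applies. Section \ref{sec:examples} shows that neither condition can be dropped.
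\end{rem}

\begin{rem}
Condition (U1) holds if $A_t$ and $t_n-t_{n-1}$ are bounded. Given (C1), condition (U2) holds if \emph{one} of the sequences $N_n'$, $N_n''$ is bounded. Indeed, if $N_n''$ is bounded then $\hat N_n-N_n\to0$, and if $N_n'$ is bounded then $E_n^{-1}\hat N_nE_n^{-T}-N_n\to0$, uniformly in $n$. Inversion is Lipschitz on the symmetric matrices $\succeq\frac\delta2I$, and $E_n\to I$, so (U2) follows. Since $N_n'$ is a sensor covariance, bounded sensor covariances suffice, even along an unbounded trajectory.
\end{rem}

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:dyn} with the LIEKF or the RIEKF tuned by \eqref{eq:riccati}--\eqref{eq:tuning}, and assume (C1)--(C3), (U1) and (U2). For every $r>0$ there exist $\epsilon,c>0$ and an integer $K\ge1$ with the following property. Start the filter at any time $s\ge t_0$, with
\[
\eta_s=\exp(\xi_s),\qquad|\xi_s|\le\epsilon,\qquad0\preceq\hat P_s\preceq rI .
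\]
Then it is defined for all $t\ge s$, and $\eta_t=\exp(\xi_t)$ with
\[
|\xi_t|\le c\,2^{-m(s,t)/K}\,|\xi_s|,
\]
where $m(s,t)$ is the number of updates performed between $s$ and $t$.
\end{thm}

Take a left-invariant Riemannian distance for the LIEKF, and a right-invariant one for the RIEKF. The distance from $\chi_t$ to $\hat\chi_t$ is then comparable to $|\xi_t|$ for small errors. So the IEKF is an asymptotically stable observer with a radius independent of the starting time, which is the assertion of \cite[Theorem 4]{BB}.

\subsection{Proof of the theorem}

Let $\tau_0=s$, and let $\tau_1<\tau_2<\cdots$ be the update times of the filter started at $s$. We renumber the matrices $N_n,\hat N_n,\hat L_n$ accordingly. Put
\[
F_m=\Phi_{\tau_{m-1}}^{\tau_m},\qquad
W_m=\int_{\tau_{m-1}}^{\tau_m}\Phi_t^{\tau_m}Q_t(\Phi_t^{\tau_m})^T\,dt .
\]
The matrices $F_m$, $W_m$ and $N_m^{-1}$ are bounded independently of $s$ and $m$, by (U1), (C2) and (C1) respectively. (The bound $W_m\preceq\alpha_2I$ can fail only in the finitely many sampling intervals before $t_M$.)

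The \emph{reference filter} is the linear Kalman filter of the true trajectory, started at $s$ with the same covariance as the IEKF. Its covariance $P_m$ and its error transition matrix $\Psi_m$ after $m$ updates are given by $P_0=\hat P_s$, $\Psi_0=I$ and
\begin{equation}\label{eq:ref}
\begin{aligned}
\Pi_m&=F_mP_{m-1}F_m^T+W_m,&\qquad L_m&=\Pi_mH^T(H\Pi_mH^T+N_m)^{-1},\\
P_m&=(I-L_mH)\Pi_m,&\Psi_m&=(I-L_mH)F_m\Psi_{m-1}.
\end{aligned}
\end{equation}
The next two lemmas are proved in Appendices \ref{app:compare} and \ref{app:linear}.

\begin{lem}[Comparison over finitely many updates]\label{lem:compare}
Fix $r$ and $m$. Uniformly in $s$ and in $0\preceq\hat P_s\preceq rI$, the matrices $P_m$ and $\Psi_m$ are bounded and, as $\xi_s\to0$,
\[
\xi_{\tau_m}^+=\Psi_m\xi_s+o(|\xi_s|),\qquad
\hat P_{\tau_m}^+=P_m+o(1),\qquad
\sup_{s\le t\le\tau_m}|\xi_t|=O(|\xi_s|).
\]
\end{lem}

\begin{lem}[Contraction of the reference filter]\label{lem:linear}
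There is a constant $\gmax$ with the following property. For every $r$ there is $K\ge1$ such that, for all $s$ and all $0\preceq P_0\preceq rI$,
\[
\norm{\Psi_K}\le\tfrac14,\qquad P_K\preceq\gmax I .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may enlarge $r$, so assume $r\ge\gmax+1$. Take $K$ from Lemma \ref{lem:linear}. By Lemma \ref{lem:compare} with $m=K$, there are $\epsilon,c_0>0$, independent of $s$, such that $|\xi_s|\le\epsilon$ and $0\preceq\hat P_s\preceq rI$ imply
\[
|\xi_{\tau_K}^+|\le\tfrac12|\xi_s|,\qquad
0\preceq\hat P_{\tau_K}^+\preceq rI,\qquad
|\xi_t|\le c_0|\xi_s|\quad(s\le t\le\tau_K).
\]
The state of the filter after $K$ updates therefore satisfies the same assumptions as its initial state, with half the error. Apply the same implication from time $\tau_K$, then from $\tau_{2K}$, and so on. This gives $|\xi_t|\le c_0\,2^{-\lfloor m(s,t)/K\rfloor}|\xi_s|$, and we take $c=2c_0$.
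\end{proof}

\begin{rem}
The proof uses $\hat N_n$ only through (C1), (C3) and (U2), and the innovation only through its expansion in \eqref{eq:update}. It is unchanged if components of $\nu$ that vanish identically are deleted, as is done in the examples of \cite{BB}.
\end{rem}

\begin{rem}
The proof of \cite[Lemma 4]{BB} bounds $\Ad_\mu Q_t''\Ad_\mu^T$ above and below by multiples of $Q_t''$. This requires $\Ad_\mu$ to preserve the range of $Q_t''$, which fails for the singular covariance of the navigation example in \cite[Section 5]{BB}. Identity \eqref{eq:ad} lets us avoid that comparison.
\end{rem}

\section{Examples on the role of the hypotheses}\label{sec:examples}

This section is not needed for the proof. Each example uses the LIEKF with $t_n=n$, $k=1$ and initial covariance $I$. Each satisfies all five conditions of \cite[Theorem 3]{BB}, the last example in their printed form, and yet violates the conclusion of \cite[Theorem 4]{BB}. We write $e_i$ for the canonical basis vectors.

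\subsection{Unbounded transition matrices}

Let $G$ be the group of matrices $\left(\begin{smallmatrix}1&x\\0&1\end{smallmatrix}\right)$, with $\dt x_t=a_tx_t$, $d^1=e_2$ and $\hat N_n=I$. The LIEKF is then the scalar Kalman filter. Choose $a_t$ and $\hat Q_t=Q_t$ constant on each sampling interval, so that $F_1=1$, $F_{n+1}=F_n^2+2$ and $W_n=1$. With $M=1$ we have $\mathcal C_n=\mathcal O_n=1$. Condition (U2) holds and (U1) fails.

Start at time $0$. Updated variances are at most $1$, so $\Pi_n\le F_n^2+1$. The errors just before the updates satisfy
\[
|\xi_{t_{n+1}}|=\frac{F_{n+1}}{1+\Pi_n}\,|\xi_{t_n}|\ge|\xi_{t_n}| ,
\]
so no nonzero initial error tends to zero.

\subsection{Two unbounded measurement covariances}

Let $G=SO(2)$, $f=0$, $\chi_t=\Id$, $d^1=e_1$, $\hat Q_t=1$ and $N_n'=N_n''=\diag(2^n,1)$. With $M=1$ we have $\mathcal C_n=1$ and $\mathcal O_n=\frac12$, and (U1) holds. If the error is the rotation by $\xi$ and $v=\mu e_1$, then
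\[
\hat N_n\succeq2^n(e_1e_1^T+vv^T)\succeq2^n(1-|\cos\xi|)\,I .
\]
We have $\hat L_n=\hat P_{t_n}^+H^T\hat N_n^{-1}$, $\hat P_{t_n}^+\le n+1$ and $|\nu|\le2$. The update at time $n$ thus changes $\xi$ by at most $2(n+1)2^{-n}/(1-|\cos\xi|)$.

Fix $\epsilon\in(0,1)$ and start with $\xi_s=\epsilon$. While $\xi$ stays in $[\epsilon/2,3\epsilon/2]$, these changes are bounded by the terms of a convergent series. For large $s$ their sum is less than $\epsilon/2$, so $\xi$ never leaves that interval. No convergence radius is valid for all starting times.

\subsection{The order of the times in the Gramian}\label{ex:gramian}

Let $G$ be the group of positive diagonal $3\times3$ matrices, with $d^1=e_1$, $\hat Q_t=I$, $\hat N_n=I$ and $f_{u_t}(\exp\xi)=\exp(\xi)\diag(A_t\xi)$. Choose $A_t$ skew-symmetric and $2$-periodic, so that $F_n$ is the rotation sending $(e_1,e_2,e_3)$ to $(e_2,e_3,e_1)$ for odd $n$, and to $(e_1,-e_3,e_2)$ for even $n$. Conditions (U1) and (U2) hold.

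The rows $e_1^T$, $e_1^TF_n$, $e_1^TF_nF_{n-1}$, $e_1^TF_nF_{n-1}F_{n-2}$ include all of $e_1^T,e_2^T,e_3^T$ up to sign. So the condition printed in \cite{BB} holds with $M=4$. However, the error $\xi_0=\epsilon e_2$ alternates between $\epsilon e_3$ and $\epsilon e_2$ at the sampling times. It produces no innovation and is never corrected. The Gramian must therefore be read as in (C3).

\section{Conclusion}

Under the Deyst--Price conditions along the true trajectory and the uniformity conditions (U1) and (U2), local stability of the IEKF follows from two facts. The linear filter contracts over a fixed number of updates, and over those updates the IEKF depends continuously on its initial error. Restarting the comparison after each block removes any need to follow the two filters over an infinite horizon.

\appendix

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

The update in \eqref{eq:ref} can be written
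\[
L=\Pi H^T(I+N^{-1}H\Pi H^T)^{-1}N^{-1},\qquad P=(I-LH)\Pi .
\]
A product of two positive semidefinite matrices has nonnegative eigenvalues. So these formulas define a continuous function of $(\Pi,N^{-1})$ on the closed set of all pairs of positive semidefinite matrices. On bounded subsets, this function is \emph{bounded and uniformly continuous}. As $F_m$, $W_m$ and $N_m^{-1}$ are bounded, induction shows that $\Pi_m$, $L_m$, $P_m$ and $\Psi_m$ are bounded for each fixed $m$.

We prove the three estimates by induction on $m$. They are trivial for $m=0$, where the superscript $+$ refers to the initial data. Assume them for $m-1$, and write $\tau=\tau_m$. All remainders below are uniform in $s$ and $\hat P_s$.

\emph{Propagation.} By Lemma \ref{lem:flow} and (U1), $\xi_t=\Phi_{\tau_{m-1}}^t\xi_{\tau_{m-1}}^+=O(|\xi_s|)$ on $[\tau_{m-1},\tau]$. In particular,
\[
\xi_\tau=F_m\Psi_{m-1}\xi_s+o(|\xi_s|).
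\]
Split $W_m=W'+W''$ according to $Q_t=Q_t'+Q_t''$. Both parts are positive semidefinite, hence bounded. Since $\mu_t=\exp(\mp\xi_t)$, identity \eqref{eq:ad} gives $\Phi_t^\tau\Ad_{\mu_t}=\Ad_{\mu_\tau}\Phi_t^\tau$. Integrating \eqref{eq:riccati}, we can thus take the adjoint out of the integral:
\[
\hat P_\tau=F_m\hat P_{\tau_{m-1}}^+F_m^T+W'+\Ad_{\mu_\tau}W''\Ad_{\mu_\tau}^T=\Pi_m+o(1).
\]

\emph{Update.} By (U2), $\hat N_m^{-1}=N_m^{-1}+o(1)$. Uniform continuity gives $\hat L_m=L_m+o(1)$ and $\hat P_\tau^+=P_m+o(1)$. In particular $\hat L_m$ is bounded. Near the origin, $\log(\exp(x)\exp(y))=x+y+O(|x|^2+|y|^2)$. In both the left and the right case, \eqref{eq:update} then yields
\[
\xi_\tau^+=(I-\hat L_mH)\xi_\tau+O(|\xi_\tau|^2)=\Psi_m\xi_s+o(|\xi_s|).\tag*{$\square$}
\]

\section{Proof of Lemma \ref{lem:linear}}\label{app:linear}

\subsection{One window of $M$ updates}

We first find constants $0<\gmin\le\gmax$ such that, whenever $\tau_0,\dots,\tau_M$ are consecutive times $t_{n-M},\dots,t_n$,
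\begin{equation}\label{eq:window}
\Psi_MP_0\Psi_M^T+\gmin I\ \preceq\ P_M\ \preceq\ \gmax I\qquad\text{for every }P_0\succeq0 .
\end{equation}

Put $C_m=N_m^{-1/2}H$. Given $z\in\RR^p$ and $w=(w_1,\dots,w_M)$, define backwards in $m$
\[
z_M=z,\qquad y_m=z_m-C_m^Tw_m,\qquad z_{m-1}=F_m^Ty_m ,
\]
and set
\[
J(z,w)=\sum_{m=1}^M\big(|w_m|^2+y_m^TW_my_m\big).
\]
This is a nonnegative quadratic form in $(z,w)$. The matrices $F_m$, $W_m$ and $C_m$ are bounded, so there is $\kappa$, the same for all windows, with
\begin{equation}\label{eq:kappa}
|w|^2\le J(z,w)\le\kappa\,(|z|^2+|w|^2).
\end{equation}
Completing the square gives
\[
|w_m|^2+y_m^T\Pi_my_m=z_m^TP_mz_m+v_m^T(H\Pi_mH^T+N_m)v_m,\qquad v_m=N_m^{-1/2}w_m-L_m^Tz_m .
\]
Also $y_m^T\Pi_my_m=y_m^TW_my_m+z_{m-1}^TP_{m-1}z_{m-1}$. Summing over $m$, we obtain
\begin{equation}\label{eq:dual}
z^TP_Mz\le J(z,w)+z_0^TP_0z_0 .
\end{equation}
Equality holds for the choice $w_m=N_m^{1/2}L_m^Tz_m$, which we denote by $w^*$. For that choice $y_m=(I-L_mH)^Tz_m$, so $z_0=\Psi_M^Tz$.

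\emph{Upper bound.} Let $B_m=C_m\Phi_{\tau_M}^{\tau_m}$, so that $\sum_mB_m^TB_m=\mathcal O_n$. Solving the backward recursion gives
\[
z_0=(\Phi_{\tau_0}^{\tau_M})^T\Big(z-\sum_{m=1}^MB_m^Tw_m\Big).
\]
Take $w_m=B_m\mathcal O_n^{-1}z$. Then $z_0=0$, and $|w|^2=z^T\mathcal O_n^{-1}z\le|z|^2/\beta$ by (C3). By \eqref{eq:kappa} and \eqref{eq:dual}, the upper bound in \eqref{eq:window} holds with $\gmax=\kappa(1+1/\beta)$.

\emph{Lower bound.} For $w=0$ we have $y_m=(\Phi_{\tau_m}^{\tau_M})^Tz$, so $J(z,0)=z^T\mathcal C_nz$. For any $w$, (C2) and \eqref{eq:kappa} then give
\[
\alpha_1|z|^2\le J(z,0)\le2J(z,w)+2J(0,w)\le2(1+\kappa)J(z,w).
\]
Take $w=w^*$ and use the equality in \eqref{eq:dual}. The lower bound in \eqref{eq:window} follows, with $\gmin=\alpha_1/(2+2\kappa)$.

\subsection{Successive windows}

Let $\rho=1-\gmin/\gmax<1$. By \eqref{eq:window}, on every window
\begin{equation}\label{eq:rho}
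\Psi_MP_0\Psi_M^T\preceq P_M-\gmin I\preceq\rho P_M .
\end{equation}
Now start at an arbitrary time $s$, with $0\preceq P_0\preceq rI$. The times $\tau_1,\dots,\tau_{M+1}$ form a window, so $P_{M+1}\succeq\gmin I$. Let $K=M+1+jM$, and write $\Psi_K=\Theta\Psi_{M+1}$, where $\Theta$ is the transition matrix over the last $j$ windows. Applying \eqref{eq:rho} to each of them gives
\[
\gmin\,\Theta\Theta^T\preceq\Theta P_{M+1}\Theta^T\preceq\rho^jP_K,\qquad P_K\preceq\gmax I .
\]
Hence $\norm{\Theta}^2\le\rho^j\gmax/\gmin$. By Lemma \ref{lem:compare}, $\Psi_{M+1}$ is bounded independently of $s$ and $P_0$. A large enough $j$, depending on $r$ but not on $s$ or $P_0$, gives $\norm{\Psi_K}\le\frac14$. \hfill$\square$

\end{document}
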